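# Optimal readout of the weight matrix in quantum Neighborhood Preserving Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neighborhood Preserving Embedding (NPE) reduces the dimension of $m$ data points using the bottom eigenvectors of $M=(I-W)^T(I-W)$, where $W$ is the matrix of reconstruction weights. The quantum algorithm of Pan et al. [arXiv:2110.11541] prepares each row of $W$ as a state $|W_i\rangle$ and reads it by tomography. We ask how many copies of each state are needed. Let $\Gamma_i$ be one plus the largest value of $(e_i-e_j)^TM^+(e_i-e_j)$ over the neighbors $j$ of $i$. For bounded degree and bounded weights, we show that $\Gamma_i$ copies, or $\sqrt{\Gamma_i}$ calls to a preparation circuit, suffice up to logarithms to estimate each quadratic form of $M^+$. Both bounds are optimal up to logarithms for every row of every instance. The algorithm averages batches of measurements with *complex* coefficients, which cancels the bias caused by matrix inversion. For elliptic weights it recovers the bottom eigenvectors from $\tilde O(mR)$ copies, where $R$ is the largest effective resistance of the neighbor graph. On a grid of intrinsic dimension $\nu\ge2$ this is $\mathrm{polylog}(m)$ copies per point, whereas tomography to a prescribed accuracy needs $m^{2/\nu}$.

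## I. Introduction

Locally linear embedding [1] and its linear version NPE [2] write each data point as an affine combination of its neighbors. They then seek low-dimensional coordinates that obey the same relations. Quantum algorithms for these methods were given by He et al. [3], Liang et al. [4] and Pan et al. [5]. The weights are produced as quantum states, and Ref. [4] left open how to pass them to the eigenvector computation. Pan et al. do so by reading each row to accuracy $\epsilon$. This takes about $\epsilon^{-2}$ copies per row [6], which van Apeldoorn et al. later improved to an optimal $\epsilon^{-1}$ calls to the preparation circuit [7].

The speedup claimed in Ref. [5] treats $1/\epsilon$ as polylogarithmic, and the error is not followed through to the eigenvectors. But $M$ is nearly singular on the data for which NPE is intended. On a $\nu$-dimensional grid with $\nu\ge2$, an error of order $m^{-1/\nu}$ per row can erase a coordinate of the embedding (Appendix C). A guarantee based on accuracy alone therefore costs a power of $m$ per row.

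In this paper, we determine the cost of the readout. Our main tool is a stability result for arbitrary matrices. If the errors in different rows are independent and their *holomorphic moments* vanish, then the tolerable error depends on the norms of single rows of the inverse, rather than on its operator norm. Unbiased real errors do not have this property. We show how to produce suitable errors from ordinary measurements, and we prove matching lower bounds.

Noise in manifold learning was studied by Goldberg and Ritov [8] and by Levin and Lyzinski [9]. Etter and Ying reduce the error of a noisy inverse by shrinkage [10], and Liu and Schäfer cancel bias terms in sketched regression by combining plug-in estimators [11]. Resolvents are known to be stable under dense i.i.d. noise outside the limiting spectrum [12].

For positive weights on a lattice, a noisy $W$ is a random walk in a random environment. Small isotropic noise destroys diffusion in one dimension [13] and preserves it in three or more [14], while without isotropy a drift of mean zero can produce a nonzero velocity [15]. Our main theorem needs no positivity, symmetry or lattice structure.

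Removing the bias of an analytic function with imaginary Gaussian noise is an idea of Stefanski [16]. The coefficients we use also occur as complex time steps for differential equations [17]. To our knowledge, the stability result and the resulting sample complexities are new.

Sec. II reviews the setting. Sec. III A estimates one row, Sec. III B inverts the estimated matrix, and Sec. III C allocates the measurements. Sec. III D states the main theorems and compares them with earlier methods. Sec. IV concludes.

## II. Review of quantum NPE and the readout problem

NPE processes $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^n$ in three steps.

Step 1 finds the set $Q_i\not\ni i$ of neighbors of each point. We take these sets as known, with $1\le|Q_i|\le k$.

Step 2 forms $C^{(i)}_{jl}=(\mathbf x_i-\mathbf x_j)^T(\mathbf x_i-\mathbf x_l)$ for $j,l\in Q_i$. Row $i$ of $W$ is supported on $Q_i$, where it equals
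$$W_i=\frac{[C^{(i)}]^{-1}\mathbf 1}{\mathbf 1^T[C^{(i)}]^{-1}\mathbf 1}.$$
The weights sum to one and may be negative. We assume a known bound $\|W_i\|\le\omega$, with $\omega\ge1$.

Step 3 puts $D=I-W$ and $M=D^TD$. It finds the eigenvectors for the $d$ smallest nonzero eigenvalues $\sigma_1^2\le\dots\le\sigma_d^2$ of $M$ and applies ridge regression, a fixed linear map, to them. As in Ref. [5], we assume $\ker D=\mathrm{span}(\mathbf 1)$. We write $G=D^+$ for the pseudoinverse, so that $M^+=GG^T$.

A readout algorithm receives *copies* of $|W_i\rangle=W_i/\|W_i\|$, or makes *calls* to a unitary preparing this state and to its inverse. It outputs an estimate $\hat W$, possibly complex. Put $\hat D=I-\hat W$ and $\hat M=\hat D^\dagger\hat D$. For $0<\eta,\delta\le1/2$ we consider two guarantees:
$$\Pr\big[\|u^T(\hat D^+-G)\|\le\eta\|u^TG\|\big]\ge1-\delta\quad\text{for each fixed }u\in\mathbb R^m,\tag{1}$$
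$$\Pr\big[\|\hat D^+-G\|\le\eta\|G\|\big]\ge1-\delta.\tag{2}$$

Guarantee (1) gives $u^TM^+u$ within a factor $(1\pm\eta)^2$, as in a spectral sketch [18]. Guarantee (2) gives $\|\hat M^+-M^+\|\le3\eta\|M^+\|$. By the Davis–Kahan theorem [19], the projectors onto the bottom $d$ nonzero eigenvectors of $\hat M$ and $M$ then differ by at most $6\eta/g$. Here $g=\sigma_1^2(\sigma_d^{-2}-\sigma_{d+1}^{-2})$ is the *relative* gap.

Let $q_{ij}=e_i-e_j$ for $j\in Q_i$, and let $\nabla$ be the matrix with rows $q_{ij}^T$. Let $\mathrm{col}(V)$ be the largest Euclidean norm of a column of $V$. Define
$$\Gamma_i=1+\max_{j}\|q_{ij}^TG\|^2,\qquad \Gamma_*=\max\Big\{\mathrm{col}(\nabla G)^2,\ \frac{\mathrm{col}(G)^2\|\nabla G\|^2}{\|G\|^2}\Big\}.\tag{3}$$
When $D$ is a graph Laplacian, $\|q_{ij}^TG\|$ is the biharmonic distance between $i$ and $j$ [20].

The notation $\tilde O$ hides factors polynomial in $k$, $\omega$, $\log(m/\delta)$ and, where it appears, the ellipticity constant $\Lambda$. State preparation and classical arithmetic are taken to be exact.

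## III. Readout with complex coefficients

### A. Algorithm to estimate one row

**Definition 1.** A random vector $\xi\in\mathbb C^k$ is $(\epsilon,\delta)$-*balanced* if $\|\xi\|_1\le\epsilon$ always, and every polynomial $F\in\mathbb C[z_1,\dots,z_k]$ satisfies
$$|\mathbb EF(\xi)-F(0)|\le\delta\sup_{\|z\|_1\le\epsilon}|F(z)|.$$

The polynomials do not involve complex conjugates. Thus $\mathbb E\xi_j^2$ must nearly vanish, while $\mathbb E|\xi_j|^2$ need not.

#### 1. Algorithm details

For an integer $J\ge1$, define $c_1,\dots,c_J\in\mathbb C$ by
$$\prod_{t=1}^J(1+c_tz)=\sum_{p=0}^J\frac{z^p}{p!}.\tag{4}$$
Suppose we can sample a random vector $Y\in[-1,1]^{k'}$ with mean $a$, and we want $\Psi(a)$ for a known holomorphic map $\Psi$. The estimator has three stages.

1. Take $J$ batches of $T$ samples, with batch means $Y_1,\dots,Y_J$.
2. Form $Z=\sum_tc_tY_t$.
3. Output $\Psi(Z)$, or anything if this is undefined.

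Ordinary averaging would use $c_t=1/J$. Two lemmas describe the effect of the change.

**Lemma 1.** We have $|c_t|\le4/J$, and $\mathbb EF(Z)=F(a)$ for every polynomial $F$ of degree at most $J$.

*Proof.* For $|z|\le J/4$, the right side of Eq. (4) differs from $e^z$ by at most
$$\sum_{p>J}\frac{(J/4)^p}{p!}\le4^{-J}e^J<e^{-J/4}\le|e^z|.$$
It therefore has no zero in this disc, which bounds $|c_t|$.

Taking logarithms in Eq. (4) gives $\sum_tc_t=1$ and $\sum_tc_t^p=0$ for $2\le p\le J$. Near $x=0$, expand $\log\mathbb Ee^{x\cdot(Y_1-a)}=\sum_{p\ge2}\kappa_p(x)$ into homogeneous polynomials. By independence,
$$\log\mathbb Ee^{x\cdot(Z-a)}=\sum_{p\ge2}\kappa_p(x)\sum_tc_t^p=O(\|x\|^{J+1}).$$
Hence every monomial in $Z-a$ of degree $1,\dots,J$ has mean zero. ∎

**Lemma 2.** Suppose $\Psi$ is holomorphic on the complex polydisc $\|y-a\|_\infty\le\rho$ and satisfies $\|\Psi(y)-\Psi(a)\|_1\le\epsilon$ there. Take $J=\lceil\log_2(10k'/\delta)\rceil$ and $T=\lceil512/\rho^2\rceil$. Then, conditioned on an event of probability at least $1-\delta$, the error $\Psi(Z)-\Psi(a)$ is $(\epsilon,\delta)$-balanced.

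*Proof.* Put $\zeta=Z-a$ and $v=\|\zeta\|_\infty/\rho$. The event is $\mathcal E=\{v\le1/2\}$. Hoeffding's inequality, applied to real and imaginary parts with $|c_t|\le4/J$, gives $\Pr[v\ge x]\le4k'e^{-8Jx^2}$. Integrating, $\mathbb Ev^{2J}\le4k'J!/(8J)^J\le4k'8^{-J}$. So for $0\le p\le J$,
$$\mathbb E[v^p1_{\mathcal E^c}]\le2^{-p}\,\mathbb E(2v)^{2J}\le2^{-p}\cdot4k'2^{-J}.\tag{5}$$
In particular, $\Pr[\mathcal E^c]\le\delta/2$.

Let $|F|\le1$ on the ball $\|z\|_1\le\epsilon$. Expand $F(\Psi(a+\zeta)-\Psi(a))=F(0)+\sum_{p\ge1}F_p(\zeta)$ into homogeneous polynomials. Cauchy's estimate and homogeneity give $|F_p(\zeta)|\le v^p$ for all $\zeta$. For $p\le J$, Lemma 1 gives $\mathbb E[F_p1_{\mathcal E}]=-\mathbb E[F_p1_{\mathcal E^c}]$. By Eq. (5),
$$\sum_{p\ge1}\big|\mathbb E[F_p1_{\mathcal E}]\big|\le4k'2^{-J}+\sum_{p>J}2^{-p}\le\delta/2.$$
Dividing by $\Pr[\mathcal E]\ge1/2$ completes the proof. ∎

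#### 2. Complexity analysis

**Lemma 3.** Let $0<\epsilon\le1$. One can produce $\hat W_i\in\mathbb C^{Q_i}$, with entries summing to one, such that $\hat W_i-W_i$ is $(\epsilon,\delta)$-balanced conditioned on an event of probability at least $1-\delta$. Any one of the following suffices:

(a) $O(k^5\omega^6\epsilon^{-2}\log(k/\delta))$ copies of $|W_i\rangle$, measured one at a time;

(b) $O(k^3\omega^3\epsilon^{-1}\log(k/\delta))$ calls;

(c) $\tilde O(\chi^4\epsilon^{-2})$ Hadamard tests on the data states $|\mathbf x_j\rangle$, when the norms $\|\mathbf x_j\|\le h$ and a bound $\chi\ge4kh^2\|[C^{(i)}]^{-1}\|$ are known.

*Proof.* Let $\Psi_0(y)=y/(\mathbf 1^Ty)$ and $\rho=\epsilon/(4k^2\omega^3)$. Suppose $a=sW_i$ with $s\ge1/(\sqrt k\,\omega^2)$. For $\|\zeta\|_\infty\le\rho$ we have $|\mathbf 1^T\zeta|\le s/2$, and therefore
$$\|\Psi_0(a+\zeta)-W_i\|_1=\frac{\|\zeta-(\mathbf 1^T\zeta)W_i\|_1}{|s+\mathbf 1^T\zeta|}\le\frac{2k\rho(1+\sqrt k\,\omega)}{s}\le\epsilon.\tag{6}$$

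(a) Let $|B_i\rangle$ be the uniform superposition over $Q_i$, and put $O_j=(|j\rangle\langle B_i|+|B_i\rangle\langle j|)/2$. Then $\|O_j\|\le1$, and the mean of $O_j$ in $|W_i\rangle$ is
$$a_j=\frac{W_{ij}}{\sqrt{|Q_i|}\,\|W_i\|^2}.$$
Measuring each $O_j$ on one copy gives a sample of $Y$. Apply Lemma 2 with Eq. (6).

(b) Dilate $O_j/2$ to a Hermitian unitary $S_j$ using one ancilla. For $|\psi\rangle=|0\rangle|W_i\rangle$ we have $\langle\psi|S_j|\psi\rangle=a_j/2=\cos\phi_j$ with $\phi_j\in[\pi/3,2\pi/3]$. As in amplitude estimation [21], $(2|\psi\rangle\langle\psi|-I)S_j$ rotates a plane containing $|\psi\rangle$ by $\phi_j$. A Hadamard test of its $r$th power has mean $\cos r\phi_j$ and uses $O(r)$ calls.

Let $r=\lceil1/\rho\rceil$. Phase estimation gives values $\tilde\phi_j\in[\pi/3,2\pi/3]$, all within $1/(100(r+1))$ of $\phi_j$ with probability $1-\delta/2$, using $O(kr\log(k/\delta))$ calls. Condition on such values. For some $r_j\in\{r,r+1\}$, the number $r_j\tilde\phi_j$ is at distance at least $\pi/6$ from $\pi\mathbb Z$. Then $|\cos r_j\phi_j|<0.9$, and we know which branch $\alpha_j$ of $\arccos$ returns $r_j\phi_j$.

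This branch is holomorphic on the unit disc, with $|\alpha_j'(y)|\le4$ for $|y|\le0.95$. So $y\mapsto2\cos(\alpha_j(y)/r_j)$ maps the disc of radius $1/20$ about $\cos r_j\phi_j$ into the disc of radius $\rho$ about $a_j$, and it maps center to center. Compose these maps with $\Psi_0$, and apply Lemma 2 with radius $1/20$ and parameter $\delta/2$. A mixture of balanced laws is balanced, so we may average over the accurate values $\tilde\phi_j$.

(c) The matrix $C=C^{(i)}/(4kh^2)$ is a known linear function of the overlaps $\langle\mathbf x_j|\mathbf x_l\rangle$, $j,l\in Q_i\cup\{i\}$. It satisfies $\|C\|\le1$ and $\|C^{-1}\|\le\chi$. Changing each overlap by at most $\rho'=\rho/(2\chi^2\sqrt k)$ changes $C$ by at most $\rho'$ in norm. It therefore changes $a=C^{-1}\mathbf 1$ by at most $2\chi^2\rho'\sqrt k=\rho$. Since $a=sW_i$ with $s\ge1$, Eq. (6) and Lemma 2 apply. ∎

### B. Inverting the estimated matrix

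Put $\xi_i=\hat W_i-W_i$. Its entries sum to zero, so $\hat D=D+\sum_{i,j}\xi_{ij}e_iq_{ij}^T$. The relative perturbation $(\hat D-D)G$ can have polynomially large norm. We show that its powers nevertheless decay.

#### 1. Two moment inequalities

**Lemma 4** (noncommutative Khintchine inequality [22]). Let $X_a$ be matrices of a common size, at most $m\times m$, and let $z_a$ be independent and uniform on the unit circle. For $L\ge\max\{2,\log_2m\}$ and an absolute constant $C_0$,
$$\Big(\mathbb E\Big\|\sum_az_aX_a\Big\|^L\Big)^{1/L}\le C_0\sqrt L\,\max\Big\{\Big\|\sum_aX_aX_a^\dagger\Big\|,\Big\|\sum_aX_a^\dagger X_a\Big\|\Big\}^{1/2}.$$

The next lemma replaces a power of one random matrix by a product of independent ones. Standard decoupling inequalities [23] exclude terms in which a variable repeats, and those terms are the source of the bias. The density in the proof is modeled on Riesz products.

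**Lemma 5.** Let $\xi_1,\dots,\xi_m$ be independent, with $\xi_i$ being $(\epsilon_i,1/m)$-balanced. Let $B=\sum_{i,j}\xi_{ij}X_{ij}$ for fixed square matrices $X_{ij}$. Fix $\ell\ge1$, and for $t=1,\dots,\ell$ put
$$B_t=\sum_{i,j}3\ell\epsilon_iz^{(t)}_{ij}X_{ij},$$
with all $z^{(t)}_{ij}$ independent and uniform on the unit circle. Then every convex function $\varphi\ge0$ satisfies
$$\mathbb E\varphi(B^\ell)\le e\,\mathbb E\varphi(B_1\cdots B_\ell).$$

*Proof.* Define
$$F_i=\prod_{t=1}^\ell\Big(1+\frac1{3\ell\epsilon_i}\sum_j\xi_{ij}\overline{z^{(t)}_{ij}}\Big),\qquad \mu_i=F_i+\overline{F_i}-1.$$
Whenever $\|\xi_i\|_1\le\epsilon_i$, we have $|F_i-1|\le e^{1/3}-1<1/2$. Thus $\mu_i\ge0$. Also $\mathbb E_z\mu_i=1$.

For a nonempty set $\mathcal T\subseteq\{1,\dots,\ell\}$ and any indices $j_t$,
$$\mathbb E_z\Big[\mu_i\prod_{t\in\mathcal T}3\ell\epsilon_iz^{(t)}_{ij_t}\Big]=\prod_{t\in\mathcal T}\xi_{ij_t}.$$
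Indeed, $F_i$ contributes the right side. The term $\overline{F_i}-1$ contributes zero, because it contains no conjugated $z$. Expanding the matrix product and grouping its scalar factors by $i$ gives
$$B^\ell=\mathbb E_z\Big[B_1\cdots B_\ell\prod_i\mu_i\Big].$$

By Jensen's inequality, $\varphi(B^\ell)\le\mathbb E_z[\varphi(B_1\cdots B_\ell)\prod_i\mu_i]$. For fixed $z$, Definition 1 applied to $F_i-1$ gives $\mathbb E_\xi\mu_i\le1+1/m$. By independence, $\mathbb E_\xi\prod_i\mu_i\le e$. ∎

#### 2. Error analysis

We state the stability result for a general matrix.

**Lemma 6.** There is an absolute constant $0<c\le1$ with the following property. Let $A\in\mathbb R^{m\times m}$, $m\ge2$, have $\dim\ker A\le1$, and put $G=A^+$. For each $i$, let $q_{ij}$ be at most $k$ real vectors orthogonal to $\ker A$. Define $\Gamma_i$ and $\Gamma_*$ by Eq. (3), and set
$$L=\lceil\log_2(32m/\delta)\rceil,\qquad\beta=c\,\eta L^{-3/2}.\tag{7}$$
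Let $\hat A=A+\sum_{i,j}\xi_{ij}e_iq_{ij}^T$, where the $\xi_i$ are independent and $(\epsilon_i,1/m)$-balanced, with $k\epsilon_i^2\Gamma_i\le\beta^2$. Then for each fixed $u$, with probability at least $1-\delta/2$,
$$\|u^T(\hat A^+-G)\|\le\eta\|u^TG\|.$$
If also $\epsilon_i^2\Gamma_*\le\beta^2$ for all $i$, then $\|\hat A^+-G\|\le\eta\|G\|$ with probability at least $1-\delta/2$.

*Proof.* Put $b_{ij}=G^Tq_{ij}$ and $B=\sum_{i,j}\xi_{ij}e_ib_{ij}^T$. Since $q_{ij}^TGA=q_{ij}^T$, we have $\hat A=(I+B)A$. By hypothesis, $\epsilon_i^2\sum_j\|b_{ij}\|^2\le\beta^2$.

*One factor.* For a row vector $V$, let $N(V)=\|V\|$. Under the additional hypothesis we also consider $m\times m$ matrices $V$, with the norm
$$N(V)=\max\{\|V\|/\|G\|,\ \mathrm{col}(V)/\mathrm{col}(G)\}.$$
Let $B_t$ be as in Lemma 5. We claim that in both cases, for fixed $V$,
$$\big(\mathbb EN(VB_t)^L\big)^{1/L}\le9C_0\ell\beta\sqrt L\,N(V).\tag{8}$$

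Write $VB_t=3\ell\sum_{i,j}z^{(t)}_{ij}Y_{ij}$ with $Y_{ij}=\epsilon_iVe_ib_{ij}^T$. Then
$$\sum Y_{ij}Y_{ij}^\dagger=V\,\mathrm{diag}\Big(\epsilon_i^2\sum_j\|b_{ij}\|^2\Big)V^\dagger\preceq\beta^2VV^\dagger.$$
For a row vector, $\|\sum Y_{ij}^\dagger Y_{ij}\|$ is at most its trace, which is at most $\beta^2\|V\|^2$. Lemma 4 then gives Eq. (8).

For a matrix, put $\epsilon=\max_i\epsilon_i$. Then
$$\Big\|\sum Y_{ij}^\dagger Y_{ij}\Big\|\le\epsilon^2\mathrm{col}(V)^2\|\nabla G\|^2\le\beta^2\|G\|^2N(V)^2,$$
and each column $s$ satisfies
$$\sum\|Y_{ij}e_s\|^2\le\epsilon^2\mathrm{col}(V)^2\mathrm{col}(\nabla G)^2\le\beta^2\mathrm{col}(V)^2.$$
Apply Lemma 4 to $VB_t$ and to each of its columns. Taking the maximum over columns costs a factor $m^{1/L}\le2$. Adding the two bounds proves Eq. (8).

*Powers.* Put $\theta=\eta/4\le1/8$ and take $c\le1/(72C_0)$. For $\ell\le L$, iterating Eq. (8) over the independent factors gives
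$$\big(\mathbb EN(VB_1\cdots B_\ell)^L\big)^{1/L}\le(\theta/2)^\ell N(V).$$
Apply Lemma 5 with $\varphi(X)=N(VX)^L$, and then Markov's inequality. Except with probability $\sum_{\ell\ge1}e\,2^{-\ell L}\le6\cdot2^{-L}$,
$$N(VB^\ell)\le\theta^\ell N(V)\qquad(1\le\ell\le L).\tag{9}$$

We use this for $V=e_1^T,\dots,e_m^T$ and $V=u^TG$. If $A$ is singular, we also use it for $V=\pi^T$, where $\pi$ is a real unit vector with $\pi^TA=0$. Under the additional hypothesis we also use it for $V=G$. The total failure probability is at most $6(m+3)2^{-L}\le\delta/2$.

*The inverse.* The choices $V=e_i^T$ give $\|B^L\|\le\sqrt m\,\theta^L\le\theta/4$. Hence $I+B$ is invertible, with inverse
$$K=\Big(\sum_{\ell<L}(-B)^\ell\Big)\big(I-(-B)^L\big)^{-1}.$$
The last factor is within $\theta/2$ of $I$. For each $V$ listed above, Eq. (9) gives
$$\|V(K-I)\|\le\frac{\theta+\theta/2}{1-\theta}\|V\|\le2\theta\|V\|.\tag{10}$$

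Let $P=AG$ and $\hat P=\hat A\hat A^+$ be the orthogonal projectors onto the two ranges. If $A$ is invertible, both equal $I$. Otherwise the left null vectors are $\pi^T$ and $\pi^TK$, and $\|\hat P-P\|$ is the sine of the angle between them. By Eq. (10) this is at most $2\theta$.

Finally, $\ker\hat A=\ker A$ implies $\hat A^+=GA\hat A^+=GK\hat P$. Since $GP=G$,
$$\hat A^+-G=G(K-I)\hat P+G(\hat P-P).$$
Both conclusions follow from Eq. (10), because $4\theta=\eta$. ∎

### C. Algorithm to allocate the measurements

Lemma 6 requires upper bounds on the $\Gamma_i$. For the following class of weights, such bounds can be learned at no extra cost beyond $\tilde O$ factors.

**Definition 2.** $W$ is $\Lambda$-*elliptic* if the undirected neighbor graph is connected and there is a diagonal matrix $H$, with $I\preceq H\preceq\Lambda I$, such that
$$f^THDf\ge\Lambda^{-1}\|\nabla f\|^2\qquad\text{for all }f\in\mathbb R^m.$$

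For example, suppose $W_{ij}\ge2/\Lambda$ for $j\in Q_i$, and the stationary distribution of $W$ varies by a factor of at most $\Lambda$. Take the diagonal of $H$ proportional to that distribution. Then $f^THDf=\frac12\sum_{i,j}H_{ii}W_{ij}(f_i-f_j)^2$, so the inequality holds. Definition 2 also allows negative weights.

The largest effective resistance of the neighbor graph is the least $R$ such that $\max f-\min f\le\sqrt R\,\|\nabla f\|$ for all real $f$. It can be computed from the sets $Q_i$, and $1/(2k)\le R\le m$.

**Lemma 7.** If $W$ is $\Lambda$-elliptic, then
$$\sum_i\Gamma_i\le m(1+\Lambda^4R),\qquad\Gamma_*\le\Lambda^5R,\qquad\|G\|\le\Lambda^2m^2.$$

The proof is in Appendix A.

#### 1. Algorithm details

Put $D_\lambda=D+\lambda I$ and $\tau=1+\sqrt\Lambda$. Start with $\lambda=1$ and $y_{ij}=\sqrt{2\Lambda}$, and repeat the following round.

1. Set $\gamma_i=1+\max_jy_{ij}^2$. Estimate every row afresh by Lemma 3 with $\epsilon_i=\beta/\sqrt{k\gamma_i}$, taking $\eta=1/2$ in Eq. (7).
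2. Replace $y_{ij}$ by $2\tau\|q_{ij}^T(\hat D+\lambda I)^{-1}\|$.
3. If $\lambda\le(\Lambda m)^{-2}$, return $\gamma_i=1+\max_jy_{ij}^2$. Otherwise halve $\lambda$.

#### 2. Complexity analysis

Definition 2 gives $f^THD_\lambda f\ge\lambda f^THf$, so $\|D_\lambda^{-1}\|\le\sqrt\Lambda/\lambda$. Fix $q=q_{ij}$, and write $x(\lambda)=\|q^TD_\lambda^{-1}\|$ and $x(0)=\|q^TG\|$. We have the identities
$$D_{\lambda/2}^{-1}=D_\lambda^{-1}\big(I+\tfrac\lambda2D_{\lambda/2}^{-1}\big),\qquad q^TD_\lambda^{-1}=q^TG(I-\lambda D_\lambda^{-1}),\qquad G=D_\lambda^{-1}(DG+\lambda G).$$
They give, respectively,
$$x(\lambda/2)\le\tau x(\lambda),\qquad x(\lambda)\le\tau x(0),\qquad x(0)\le(1+\lambda\|G\|)\,x(\lambda).\tag{11}$$

Initially $y_{ij}\ge x(1)$. Suppose all the $y_{ij}$ are valid upper bounds at the start of a round. Lemma 6 with $A=D_\lambda$ and $u=q$ shows that the new value satisfies $\tau x(\lambda)\le y_{ij}\le3\tau x(\lambda)$. By Eq. (11), it is valid for the next round and is at most $3\tau^2x(0)$. After the last round it is also at least $x(0)$, since $\tau\ge2$ and $\lambda\|G\|\le1$.

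There are $O(\log(\Lambda m))$ rounds, each with at most $mk$ test vectors. We divide $\delta$ by their product for a union bound. Then, with probability $1-\delta$, the output satisfies
$$\Gamma_i\le\gamma_i\le9\tau^4\Gamma_i,\tag{12}$$
and row $i$ uses $\tilde O(\Gamma_i)$ copies or $\tilde O(\sqrt{\Gamma_i})$ calls. We abort if the total exceeds the bound implied by Lemma 7.

### D. The total complexity and comparison

> **Algorithm 1: readout of the weight matrix.**
> *Input:* the sets $Q_i$, access to the states $|W_i\rangle$, and numbers $\gamma_i\ge1$.
> 1. Compute $\beta$ from Eq. (7).
> 2. Estimate the rows independently by Lemma 3, with $\epsilon_i=\beta/\sqrt{k\gamma_i}$ and failure parameter $\delta/(2m)$.
> 3. Return $\hat W$.

**Theorem 1.** If $\gamma_i\ge\Gamma_i$ for all $i$, Algorithm 1 achieves guarantee (1). For row $i$ it uses
$$O\big(k^6\omega^6\,\gamma_i\,\eta^{-2}\log^4(m/\delta)\big)\ \text{copies},\qquad\text{or}\qquad\tilde O(\sqrt{\gamma_i}/\eta)\ \text{calls}.$$
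If also $\gamma_i\ge\Gamma_*$ for all $i$, it achieves guarantee (2).

*Proof.* The events of Lemma 3 all hold with probability at least $1-\delta/2$. Each concerns one row, so the rows remain independent after conditioning on them. Apply Lemma 6 with $A=D$. ∎

**Theorem 2.** If $W$ is $\Lambda$-elliptic, guarantees (1) and (2) can be achieved with $\tilde O(mR/\eta^2)$ copies or $\tilde O(m\sqrt R/\eta)$ calls in total. Only the sets $Q_i$ and the numbers $\omega,\Lambda$ need be known.

*Proof.* Run the algorithm of Sec. III C, add $\Lambda^5R$ to each $\gamma_i$, and run Algorithm 1. Use failure probability $\delta/2$ in each. Lemma 7 and Eq. (12) verify the hypotheses of Theorem 1 and give $\sum_i\gamma_i=\tilde O(mR)$. For calls, use $\sum_i\sqrt{\gamma_i}\le(m\sum_i\gamma_i)^{1/2}$. ∎

The dependence on $\Gamma_i$ cannot be improved, even with entangled measurements and an algorithm designed for just two inputs.

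**Theorem 3.** Let $W$ be any matrix as in Sec. II, and let $i$ be any row with $\Gamma_i\ge10$. There is a matrix $W'$, differing from $W$ only in row $i$, with the following properties.

(a) The row $W'_i$ is supported on $Q_i$, sums to one, and has norm at most $6\sqrt k\,\omega$. Moreover, $\ker(I-W')=\mathrm{span}(\mathbf 1)$ and $\Gamma_l(W')\le36\Gamma_l(W)$ for all $l$.

(b) Any algorithm that achieves guarantee (1) with $\eta=1/2$ and $\delta=1/3$ on both inputs needs $\Omega(\Gamma_i/(k\omega)^2)$ copies, or $\Omega(\sqrt{\Gamma_i}/(k\omega))$ calls, for row $i$.

The proof is in Appendix B.

Table I compares the methods on the translates of one image over a $\nu$-dimensional torus, described in Appendix C. For these data the relative gap $g$ is constant. So are the norms, distances, degrees and condition numbers that enter the bounds of Ref. [5].

**Table I.** Total readout cost for guarantee (2) at small constant $\eta$, up to logarithms. The entries for earlier methods use the accuracy that is necessary when only the size of the row errors is controlled.

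| Method | Resource | $\nu=1$ | $\nu=2$ | $\nu\ge3$ |
|---|---|---|---|---|
| Tomography [5, 6] | copies | $m^3$ | $m^2$ | $m^{1+2/\nu}$ |
| Theorem 2 | copies | $m^2$ | $m$ | $m$ |
| Tomography [7] | calls | $m^2$ | $m^{3/2}$ | $m^{1+1/\nu}$ |
| Theorem 2 | calls | $m^{3/2}$ | $m$ | $m$ |

For $\nu=1,2$, the number of copies is optimal up to logarithms even for guarantee (2) alone (Appendix C). By Lemma 3(c), the upper bounds for copies also hold for Hadamard tests on the data, with an extra factor $\chi^4$. In that version the quantum computer inverts no matrix during Step 2.

These results concern the readout only. They do not speed up the neighbor search or the eigenvector computation. The latter must still resolve the small singular values of the stored matrix $\hat D$, but it consumes no further copies. The lower bounds apply to algorithms that see only the weight states, and we do not claim that each $W'$ arises from a data set.

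## IV. Conclusion

For estimating the quadratic forms of $M^+$, reading row $i$ of the NPE weight matrix costs $\Gamma_i$ copies or $\sqrt{\Gamma_i}$ calls, up to logarithms and local parameters. For elliptic weights, the average cost of recovering the embedding is bounded by the effective resistance of the neighbor graph. On grids of dimension at least two, the polylogarithmic precision assumed by Pan et al. is therefore enough once the batches are combined with the coefficients of Eq. (4).

Lemmas 2 and 6 use nothing specific to NPE. They apply to other sparse linear systems whose rows are estimated independently.

## Appendix A: The proof of Lemma 7

Put $f=\mathbf 1+tf'$ in Definition 2 and let $t\to0$ from both sides. This gives $\mathbf 1^THD=0$. Hence $\pi=H\mathbf 1/\|H\mathbf 1\|$ is the left null vector of $D$, with $DG=I-\pi\pi^T$ and $G\pi=0$. For $f=Gv$, ellipticity gives
$$\|\nabla f\|^2\le\Lambda\,f^TH(I-\pi\pi^T)v.\tag{A1}$$

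First take $v=e_s$. The vector $H(I-\pi\pi^T)e_s$ equals $H_{ss}(e_s-p)$, where $p$ is the probability vector with $p_l=\pi_l^2$. The right side of Eq. (A1) is therefore at most $\Lambda^2(\max f-\min f)\le\Lambda^2\sqrt R\,\|\nabla f\|$. Thus
$$\mathrm{col}(\nabla G)^2\le\Lambda^4R,\qquad\sum_i\Gamma_i\le m+\|\nabla G\|_F^2\le m(1+\Lambda^4R).$$

Next take any unit vector $v$. Equation (A1) gives $\|\nabla f\|^2\le\Lambda^2\|f\|$, and so $\|\nabla G\|^2\le\Lambda^2\|G\|$. Since $f\perp\mathbf 1$, we also have $\|f\|^2\le mR\|\nabla f\|^2$. Hence $\|G\|\le\Lambda^2mR\le\Lambda^2m^2$.

Finally, for a unit vector $u$, put $f=H^{-1}G^Tu$. Then
$$\Lambda^{-1}\|\nabla f\|^2\le f^THDf=u^TGDf\le\|f\|\le\|G\|.$$
Since $\pi^THf=0$, a positively weighted mean of $f$ vanishes. So $|f_s|\le\sqrt R\,\|\nabla f\|$ for every $s$, and
$$|u^TGe_s|^2=H_{ss}^2f_s^2\le\Lambda^3R\|G\|.$$
Thus $\mathrm{col}(G)^2\le\Lambda^3R\|G\|$. Together with the bounds on $\|\nabla G\|$ and $\mathrm{col}(\nabla G)$, this gives $\Gamma_*\le\Lambda^5R$. ∎

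## Appendix B: The proof of Theorem 3

Choose $j,l\in Q_i$ maximizing the norm $\Delta$ of $b=G^T(e_j-e_l)$. For every $s\in Q_i$,
$$q_{is}^T=e_i^TD+\sum_{s'\in Q_i}W_{is'}(e_{s'}-e_s)^T.$$
Multiplying by $G$ gives $\sqrt{\Gamma_i-1}\le1+\sqrt k\,\omega\Delta$. As $\Gamma_i\ge10$, it follows that $\Delta\ge\sqrt{\Gamma_i}/(2\sqrt k\,\omega)$.

Take $t=\pm5/\Delta$ with $tb_i\ge0$, and set $W'=W-te_i(e_j-e_l)^T$. Row $i$ has the stated support, sum and norm. Moreover,
$$D'=(I+te_ib^T)D,\qquad\|(I+te_ib^T)^{-1}\|=\Big\|I-\frac{te_ib^T}{1+tb_i}\Big\|\le6.$$
So $D'$ and $D$ have the same kernel, and $M'^+\preceq36M^+$. This proves (a).

Put $f=Gb/\Delta$. Since $b$ lies in the range of $D$, the vector $Df=b/\Delta$ has norm one. The vector $D'f=b/\Delta+t\Delta e_i$ has norm $x\ge4$. Let $u=M'f$, which is orthogonal to $\mathbf 1$. Then $u^TM'^+u=x^2$, while
$$x^2=u^Tf=u^TGDf\le\|u^TG\|.$$
Hence $u^TM^+u\ge16\,u^TM'^+u$. Guarantee (1) estimates these quantities within a factor in $[1/4,9/4]$, so it distinguishes $W$ from $W'$ with probability at least $2/3$.

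Only the $i$th state differs between the two inputs. Since $\|W_i\|\ge k^{-1/2}$,
$$\alpha:=\big\||W_i\rangle-|W'_i\rangle\big\|\le\frac{2\|W_i-W'_i\|}{\|W_i\|}=O\Big(\frac{k\omega}{\sqrt{\Gamma_i}}\Big).$$
The trace distance between $S$ copies of the two states is at most $\alpha\sqrt S$. The preparation unitaries can be chosen at operator distance $\alpha$, and then $S$ calls change the final state by at most $\alpha S$. Distinguishing the inputs requires distance at least $1/3$, which proves (b). ∎

## Appendix C: Analysis of simpler error guarantees

### 1. Accuracy alone

Fix $\nu$, take $N$ large, and index $m=N^\nu$ points by the torus $\mathbb Z_N^\nu$, with adjacency matrix $\mathcal A$. Let the data be the rows of $X=(I+\mathcal A/(4\nu))^{1/2}$. They are translates of one unit vector, and $X$ has condition number at most $\sqrt3$.

Squared distances are $2-1/(2\nu)$ for adjacent points and $2$ otherwise, so the neighbor graph is the torus. We have $C^{(i)}=I+(1-1/(2\nu))\mathbf 1\mathbf 1^T$ and $W=\mathcal A/(2\nu)$. This matrix is $4\nu$-elliptic. The resistance $R$ has order $N$, $\log N$ and $1$ for $\nu=1$, $\nu=2$ and $\nu\ge3$, respectively [24].

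Let $W^{(t)}$ add $t$ to each weight in direction $+e_1$ and subtract $t$ in direction $-e_1$. The change is antisymmetric, so ellipticity is preserved. The Fourier mode with frequency $p\in\mathbb Z_N^\nu$ is an eigenvector of $M^{(t)}$, with eigenvalue
$$\Big(\frac1\nu\sum_{a=1}^\nu\Big(1-\cos\frac{2\pi p_a}N\Big)\Big)^2+4t^2\sin^2\frac{2\pi p_1}N.\tag{C1}$$
At $t=0$, the bottom $d=2\nu$ nonconstant modes are $p=\pm e_a$, and $g\ge3/4$.

Suppose $\nu\ge2$ and $t=C/N$, with $C$ a large constant depending on $\nu$. By Eq. (C1), every mode with $p_1\neq0$ has eigenvalue $\Omega(C^2/N^4)$. The $2\nu$ modes $\pm e_2,\dots,\pm\nu e_2$ have eigenvalues $O(\nu^2/N^4)$. So the bottom $d$ nonconstant eigenvectors no longer depend on the first coordinate.

For any $\nu$, the choice $t=\tan(\pi/N)/(2\nu)$ doubles the eigenvalue at $p=\pm e_1$ and decreases none. Guarantee (2) with $\eta\le1/15$ therefore distinguishes $W^{(0)}$ from $W^{(t)}$. A guarantee based only on row accuracy thus needs $\epsilon=O(1/N)$, which gives the tomography entries of Table I.

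In each of these two instances, all rows have the same state up to a known relabeling. The two states are at distance $O(1/N)$. Any algorithm correct on both therefore needs $\Omega(N^2)=\Omega(m^{2/\nu})$ copies in total. This matches Theorem 2 for $\nu=1,2$.

### 2. Unbiased real errors

Lemma 6 is false if "balanced" is replaced by "bounded with mean zero". Take
$$u=\mathbf 1/\sqrt m,\qquad A=I-(1-m^{-1/2})uu^T,\qquad q_{i1}=e_i.$$
Every row of $A^{-1}$ has norm at most $2$. So balanced errors of size $\Theta(\log^{-3/2}m)$ are tolerated.

Now let $\hat A=A+\epsilon S$, where $\epsilon\le1/2$ and $S$ is diagonal with independent random signs of average $\bar s$. The Sherman–Morrison formula gives
$$u^T\hat A^{-1}=\frac{u^T(I+\epsilon S)^{-1}}{1-(1-m^{-1/2})(1-\epsilon\bar s)/(1-\epsilon^2)}.$$
If $\epsilon m^{1/4}\to\infty$, the denominator has magnitude $\Omega(\epsilon^2)$ with probability tending to one. Then $\|u^T\hat A^{-1}\|=O(\epsilon^{-2})=o(\sqrt m)$, whereas $\|u^TA^{-1}\|=\sqrt m$.
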